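# The Memory of Assume-Guarantee Contracts in Games with an Adversarial Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contract splits the objective of a team into local specifications that each component can enforce alone. For two parity objectives and no environment, Anand, Nayak and Schmuck obtain lossless contracts from templates over the edges of the game graph. We ask how much shared memory such contracts need when an adversarial environment is present. Games are finite and turn-based, with full observation and deterministic strategies. A local specification may be any condition on which edges of the product with a deterministic memory occur, or occur infinitely often.

For every nonempty Muller condition, conjoined with arbitrarily many Büchi goals, we determine the worst-case number of memory states exactly. It is $k!$ for $k$ Streett pairs, and $\binom{a+b}{a}$ for two parity objectives with priorities in $[0;2a]$ and $[0;2b]$. Without additional goals, the worst cases are still $2^{\Theta(k\log k)}$ and, for $a=b$, $2^{\Theta(a)}$. On games of size polynomial in $n$, Streett objectives can force $2^n$ states, and two parity objectives can force $n^{\Omega(\log n)}$ states. All lower bounds hold for two components, even if the contract may discard winning plays.

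## 1 Introduction

Contract-based synthesis lets interacting components be designed separately. Each component receives a local specification and enforces it against everybody else. Any combination of such controllers is then correct.

Anand, Nayak and Schmuck [1] showed that two components with parity objectives have a very economical contract of this kind. It loses no winning play and is computable in polynomial time. It consists of *templates*, which only constrain the edges that are taken at all, or infinitely often. In particular, it needs no state beyond the game graph.

In their games, however, every vertex belongs to a cooperating component. Logical control also has to handle disturbances and requests, and the environment that produces them signs no contract. This changes the problem.

**Example 1.** Two robots hand a workpiece back and forth along edges $u\to w$ and $w\to u$. Player 0 owns $u$ and Player 1 owns $w$. Instead of handing it over, Player $i$ can deliver it by moving to an environment vertex $z_i$. The environment then returns to $u$, either silently or by an edge $t_i$ that tests robot $i$. The objectives have the same form as in the factory example of [1]:
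$$\Phi_0=\Box\Diamond(w\to u)\wedge\Box\Diamond\{z_0,z_1\},\qquad \Phi_1=\Box\Diamond(t_0\vee t_1)\Rightarrow(\Box\Diamond t_0\wedge\Box\Diamond t_1).$$
The team wins by going around once and then letting the robot that was not tested last deliver.

A contract must hold somebody responsible if the workpiece circulates forever. But the robot that can safely deliver depends on the past, and the edges of the loop do not reveal it. No template contract on this graph works (Example 15), while one bit of shared memory suffices.

This paper determines how far this need for memory goes, for turn-based games with full observation.

1. For every nonempty Muller condition with arbitrarily many additional Büchi goals, a recursion over the Zielonka tree gives the exact worst-case contract memory (Theorem 7). The upper bound is lossless and independent of the number of components and goals.
2. For Streett conditions and for two parity objectives, the bound remains tight up to a constant factor in the exponent when no goals are added (Theorem 9).
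3. Contract memory cannot be bounded by a polynomial in the size of the game, even for two components and two parity objectives (Theorem 10). So the polynomial-time result of [1] has no extension to adversarial environments that outputs templates over an explicit memory. No complexity assumption is needed.

Lower bounds on controller memory do not imply these results. A single component needs no contract memory, since its local specification can be the objective itself. Components also have unlimited private memory, and they can use their moves to pass information to the contract. Our lower bounds have to rule out all such signalling.

Templates were introduced in [2, 3] and extended to secure equilibria of many players in [4]. Filippidis and Murray [5] show that GR(1) contracts over states can fail to exist in closed systems; see also [6] for GR(1) contracts. Their obstruction concerns the form of the liveness conditions, which we leave unrestricted. The methods of [7, 8] synthesize contracts for components with environment inputs.

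Our recursion is a variant of the one by Dziembowski, Jurdziński and Walukiewicz [10] for controller memory. Horn [11] gave another variant for randomized controllers. We reuse the game decompositions of [9, 10] and the tree game behind the lower bound of [10]. Assigning every failure to a player who could have avoided blame is also the theme of [12], for randomized strategies. The encoding of literals by two priorities comes from [13], and our last bound uses the separator theorem of [14].

**Outline.** Section 2 fixes notation, and Section 3 states the problem and the results. Section 4 constructs contracts. Section 5 proves a structural property of all contracts, from which Sections 6 and 7 derive the lower bounds.

## 2 Preliminaries

**Notation.** We write $[a;b]$ for the integers from $a$ to $b$.

**Game Graphs.** A game graph $G=(V,E)$ is a finite directed multigraph in which every vertex has an outgoing edge. Each vertex belongs to the *environment* or to one of finitely many *components*, called Player 0, Player 1, and so on. Together the components form the *team*.

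A *history* is a finite path and a *play* is an infinite path. We write $\inf(\rho)$ for the set of edges that occur infinitely often in a play $\rho$. A *loop* is the edge set of a nonempty closed walk.

**Winning Conditions.** A *Muller condition* is a family $\mathcal F\subseteq 2^C$ over a finite set $C$ of colors. We always assume $\mathcal F\neq\emptyset$. Sets in $\mathcal F$ are *accepting*, and all others are *rejecting*.

An *$\mathcal F$-game* is a game graph with labels $\lambda:E\to2^C$ and any number of Büchi *goals* $J\subseteq E$, possibly none. A loop is *good* if the union of its labels is accepting and it meets every goal. Otherwise it is *bad*. The objective $\Phi$ holds on $\rho$ if $\inf(\rho)$ is good, and then we also call $\rho$ good. It represents the conjunction of the components' objectives.

The *Streett condition with $k$ pairs* has colors $R_j,G_j$ for $j\in[1;k]$. It accepts the sets that contain $G_j$ whenever they contain $R_j$. A *parity condition* has the nonzero priorities as colors, and accepts a set if it is empty or its maximum is even. Conjunctions use disjoint colors.

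**Winning.** Strategies are deterministic and may depend on the whole history. We write $\langle\!\langle i\rangle\!\rangle\Gamma$ for the vertices from which Player $i$ can enforce $\Gamma$ against the environment and all other components. We write $W$ for the vertices from which the team can enforce $\Phi$.

**Attractors.** For $T\subseteq E$, let $\mathrm{Attr}(T)$ be the set of vertices from which the team can force an edge of $T$. The *rank* of such a vertex is the least number of steps needed. At each environment vertex of $\mathrm{Attr}(T)$, every edge lies in $T$ or lowers the rank. At each team vertex we fix one such edge, its *attractor edge*. Two standard facts follow.

- **(A1)** Suppose a loop avoids $T$ and visits $\mathrm{Attr}(T)$. Then each of its vertices of least rank is a team vertex whose attractor edge is not in the loop.
- **(A2)** Deleting $T$ and $\mathrm{Attr}(T)$ leaves a possibly empty game graph in which team vertices keep all their edges. If the team won from every vertex before, it still does.

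## 3 Contract-Based Synthesis against an Environment

This section defines contracts with memory (Section 3.1) and states the results (Section 3.2).

### 3.1 Template Contracts

A *memory* is a tuple $M=(Q,q_0,\delta)$ with $Q$ finite and $\delta:Q\times E\to Q$. The product $G\times M$ has vertices $(v,q)$. For each edge $e$ from $v$ to $v'$, it has an edge from $(v,q)$ to $(v',\delta(q,e))$. Owners, labels, goals and ranks are inherited, so (A1) also holds in the product. We identify plays from $v$ with plays from $(v,q_0)$.

**Definition 2.** A *template* over $M$ is any Boolean combination of formulas $\Diamond f$ and $\Box\Diamond f$, where $f$ ranges over the edges of $G\times M$. A *contract with $N$ states* consists of a memory with $N$ states and a template $\Gamma_i$ for each component $i$.

**Definition 3.** A contract is *valid from $v$* if $v\in\bigcap_i\langle\!\langle i\rangle\!\rangle\Gamma_i$ and every play from $v$ that satisfies all $\Gamma_i$ satisfies $\Phi$. It is *iRmaC* (independently realizable and maximally cooperative) if
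$$\bigwedge_i\Gamma_i\equiv\Phi\qquad\text{and}\qquad\bigcap_i\langle\!\langle i\rangle\!\rangle\Gamma_i=W.$$

Without environment vertices, the second notion is that of [1]. An iRmaC contract is valid from every vertex of $W$. We construct iRmaC contracts, and our lower bounds assume only validity from one vertex.

**Remark 4.** The contracted local specifications of [1] form a contract with one state. Every pair of $\omega$-regular local specifications is also a contract: take the product of two deterministic Muller automata as the memory. A lower bound of $N$ states therefore forces one of these automata to have at least $\sqrt N$ states. Our lower bounds transfer to priorities on vertices by subdividing edges.

### 3.2 Problem Statement and Results

**Problem 5.** Given $\mathcal F$, find the least $N$ such that every $\mathcal F$-game has an iRmaC contract with $N$ states.

**Definition 6.** The *children* of an accepting set are its maximal rejecting subsets. The children of a rejecting set are its maximal accepting subsets. For $X\subseteq C$, let
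$$\mu(X)=\begin{cases}\max\bigl(1,\ \sum_{B\text{ child of }X}\mu(B)\bigr)&\text{if $X$ is accepting,}\\[2pt] \max_{A\text{ child of }X}\mu(A)&\text{if $X$ is rejecting,}\end{cases}$$
where the empty maximum is $0$. Put $\mu(\mathcal F)=\mu(C)$.

Thus $\mu(X)=0$ exactly if $X$ has no accepting subset. This is the recursion of [10], except that rejecting leaves count $0$ instead of $1$.

**Theorem 7.** Let $\mathcal F$ be a nonempty Muller condition.

1. Every $\mathcal F$-game, with any number of components and goals, has an iRmaC contract with $\mu(\mathcal F)$ states.
2. There is an $\mathcal F$-game with two components, and a vertex $v\in W$, such that every contract valid from $v$ has at least $\mu(\mathcal F)$ states. Its numbers of vertices, edges and goals are polynomial in $\mu(\mathcal F)$.

**Corollary 8.** When goals are allowed, the answer to Problem 5 is $k!$ for $k$ Streett pairs. It is $\binom{a+b}{a}$ for two parity objectives with priorities in $[0;2a]$ and $[0;2b]$.

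*Proof.* For Streett conditions, a child of $C$ omits one $G_j$, and its only child also omits $R_j$. Hence $\mu_k=k\mu_{k-1}$ and $\mu_0=1$. For two parity conditions, a child omits the top priority of one objective, and its only child also omits the next one. This gives Pascal's recurrence. ∎

So in both cases a contract needs as many states, in the worst case, as a centralized controller for $\mathcal F$ alone [10]. The next two theorems do not use goals.

**Theorem 9.** Over games without goals and with at least two components, the worst-case contract memory is $2^{\Theta(k\log k)}$ for $k$ Streett pairs. It is $2^{\Theta(a)}$ for two parity objectives with priorities in $[0;2a]$.

**Theorem 10.** For every $n\ge2$ there are games with two components and no goals, each with a vertex $v\in W$, as follows.

1. A game of size $O(n^2)$ with $18n$ Streett pairs, in which every contract valid from $v$ has at least $2^n$ states.
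2. A game of size $n^{O(1)}$ with two parity objectives, in which every contract valid from $v$ has $n^{\Omega(\log n)}$ states.

## 4 Contracts from Blame

This section proves Theorem 7(1). We assign a responsible vertex to every bad loop (Section 4.1) and turn this assignment into templates (Section 4.2).

### 4.1 Assigning Blame to Loops

The strategy in the next lemma may use more memory than the contract. This is why goals cost no contract states.

**Lemma 11.** Let $H$ be a nonempty $\mathcal F$-game whose labels are subsets of $X$, and in which the team wins from every vertex. Let $N\ge\mu(X)$. Then there are

- a memory $M$ with $N$ states,
- a team strategy $\sigma$ defined on all histories of $H\times M$, and
- a map $\beta$ from bad loops of $H\times M$ to team vertices of $H\times M$,

such that every play $\rho$ of $H\times M$ with bad $\inf(\rho)$, from any vertex, deviates from $\sigma$ infinitely often at $\beta(\inf(\rho))$.

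*Proof.* Since $H$ has a good loop, $\mu(X)\ge1$. It suffices to treat $N=\mu(X)$, because we can add states that no transition enters. We use induction on $|X|$, for all choices of goals at once.

**Case 1: $X$ is accepting.** For a child $B$ of $X$, let $T_B=\{e:\lambda(e)\not\subseteq B\}$. If $\mu(B)=0$, then every good loop meets $T_B$. We add these sets as goals, which does not change the objective.

Let $B_1,\dots,B_r$ be the other children, and write $T_j=T_{B_j}$. A loop that meets all $T_j$ and all goals is good, since its colors lie in no child of $X$.

*The memory.* Obtain $H_j$ by deleting $T_j$ and $\mathrm{Attr}(T_j)$. By (A2) and induction, we get $M_j,\sigma_j,\beta_j$ for $H_j$, with a state set $Q_j$ of size $\mu(B_j)$. If $H_j$ is empty, take any $Q_j$ of this size.

Let $Q$ be the disjoint union of the $Q_j$. In a state of $Q_j$:

- an edge of $T_j$ leads to a fixed state of $Q_{j+1}$, cyclically, and we call this product edge a *switch*;
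- an edge of $H_j$ updates the state as in $M_j$;
- every other edge leaves the state unchanged.

If $r=0$, use one state and call every edge a switch. In both cases $|Q|=\mu(X)$.

*The strategy.* The strategy $\sigma$ keeps an initially empty queue for each team vertex of the product. After a switch, each empty queue is filled with all edges leaving its vertex. At a vertex with a nonempty queue, $\sigma$ prescribes the first entry and removes it, whether or not it is taken.

At a vertex with an empty queue and a state in $Q_j$, it prescribes the attractor edge if the vertex lies in $\mathrm{Attr}(T_j)$. Otherwise it applies $\sigma_j$ to the longest suffix of the history that lies in $H_j\times M_j$. For $r=0$, the first move is arbitrary.

*The blame.* Let $S$ be a bad loop, and let $\rho$ be any play with $\inf(\rho)=S$.

If $S$ contains a switch, then it meets every $T_j$ and so misses some goal $J$. The team wins everywhere, so $\mathrm{Attr}(J)$ contains all vertices. Choose $\beta(S)$ by (A1). Along $\rho$, every edge at this vertex is prescribed infinitely often. This includes its attractor edge, which is not in $S$.

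If $S$ contains no switch, then it stays in one $Q_j$ and avoids $T_j$. The queues at its vertices are eventually empty along $\rho$. If $S$ visits $\mathrm{Attr}(T_j)$, choose $\beta(S)$ by (A1); the edge eventually prescribed there is not in $S$. Otherwise $S$ is a loop of $H_j\times M_j$. Then $\sigma$ eventually agrees with $\sigma_j$ on a fixed suffix of $\rho$, and $\beta(S)=\beta_j(S)$ works.

**Case 2: $X$ is rejecting.** A *core* of $H$ is a nonempty subgame $K$ in which environment vertices keep all their edges, the team wins from every vertex, and all labels lie in one child of $X$.

We first show that a core exists. Fix a winning team strategy from some vertex. Suppose that, for every child $A$, every compliant history has a compliant extension that takes a further edge with label not contained in $A$. Cycling through the children gives a compliant play whose recurring colors lie in no child of $X$. This play is bad, a contradiction. Hence, after some compliant history, all compliant continuations have their labels in one child. The edges of these continuations form a core.

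Put $H^1=H$. While $H^l$ is nonempty, choose a core $K_l$ of $H^l$, and let the *layer* $U_l$ be the attractor of its edge set in $H^l$. Delete $U_l$ to get $H^{l+1}$, in which the team wins everywhere by (A2). The layers partition the vertices, and all vertices of $K_l$ have rank $1$ in $U_l$.

Call an edge *regular* if it lies in some $K_l$ or lexicographically decreases the pair (layer, rank). All environment edges and all attractor edges are regular. A loop of regular edges lies within a single $K_l$.

By induction, each $K_l$ has $M_l,\sigma_l,\beta_l$ over a common set of $\mu(X)$ states. Let $M$ follow $M_l$ on the edges of $K_l$ and keep its state on all other edges. At vertices of $K_l$, let $\sigma$ apply $\sigma_l$ to the longest suffix in $K_l\times M_l$. Elsewhere let it prescribe the attractor edge.

If a bad loop $S$ contains an irregular edge, let $\beta(S)$ be its source. This is a team vertex, and $\sigma$ never prescribes that edge. Otherwise $S$ lies in some $K_l\times M_l$, and $\beta(S)=\beta_l(S)$ works. ∎

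### 4.2 Representing Blame by Templates

*Proof of Theorem 7(1).* If $W=\emptyset$, take $\Gamma_i=\Phi$. Otherwise apply Lemma 11 with $X=C$ to the subgame induced by $W$. Let the memory keep its state on all other edges.

No environment edge leaves $W$. Let $L_i$ be the set of edges of Player $i$ that leave $W$. On a play $\rho$ violating $\Phi$, Player $i$ is *at fault* in each of these cases:

- $\rho$ takes an edge of $L_i$;
- $\rho$ visits $V\setminus W$ and takes no edge of any $L_j$;
- $\rho$ stays in $W$ and Player $i$ owns $\beta(\inf(\rho))$.

Let $\Gamma_i$ say that $\Phi$ holds or Player $i$ is not at fault. This depends only on which product edges occur and which occur infinitely often, so it is a template. Every bad play has a player at fault. Hence $\bigwedge_i\Gamma_i\equiv\Phi$, and this implies $\bigcap_i\langle\!\langle i\rangle\!\rangle\Gamma_i\subseteq W$.

From a vertex of $W$, let Player $i$ follow $\sigma$ as long as the play has stayed in $W$, and always avoid $L_i$. The first two cases then cannot occur, and Lemma 11 excludes the third. So $W\subseteq\langle\!\langle i\rangle\!\rangle\Gamma_i$. ∎

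The same argument shows that each template remains enforceable after any history inside $W$. Thus the contract tolerates finitely many arbitrary moves within $W$.

## 5 Agreements inside Contracts

This section provides the tool for all lower bounds. However the environment restricts itself, a valid contract contains a good loop that no component needs to leave.

Fix a contract with memory $M$ that is valid from a vertex $v_0$. Given families $\mathcal G_i$ of loops, an *agreement* is a nonempty subgraph $H$ of $G\times M$ that is itself a game graph, and in which every Player $i$ can enforce $\inf(\rho)\in\mathcal G_i$ from every vertex. Here all players are confined to the edges of $H$.

**Lemma 12.** There are families $\mathcal G_i$ and an agreement $H_*$ such that:

1. the environment vertices of $H_*$ keep all their edges;
2. every loop of $H_*$ that belongs to all $\mathcal G_i$ is good.

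*Proof.* Call a history from $(v_0,q_0)$ *viable* if every component can still enforce its template after it. The empty history is viable. Environment moves preserve viability. So does a move of Player $i$ made by a strategy enforcing $\Gamma_i$, because for every other component it is an opponent's move.

Let $O$ be an inclusion-maximal edge set of a viable history. Let $\mathcal G_i$ contain the loops $S$ such that $\Gamma_i$ is true when the occurring edges are $O$ and the recurring edges are $S$.

Among histories with edge set $O$, viability depends only on the last vertex. Let $H_*$ consist of the last vertices of the viable ones, and the edges of $O$ between these vertices. By maximality, a move that preserves the viability of such a history is an edge of $H_*$.

This proves (1). It also shows that a strategy enforcing $\Gamma_i$ after such a history stays in $H_*$ as long as the opponents do. So $H_*$ is an agreement.

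For (2), let $S$ be such a loop. Take a viable history with edge set $O$ that ends on $S$, and traverse $S$ forever. The resulting play satisfies every $\Gamma_i$, and hence $\Phi$. ∎

From now on, agreements refer to these families and lie inside $H_*$.

**Lemma 13.** Let $H$ be an agreement. At each environment vertex of $H$, select a nonempty set of its edges in $H$. Then $H$ contains an agreement $K$ that is a good loop and has exactly the selected edges at each of its environment vertices.

*Proof.* Deleting the unselected edges from $H$ gives an agreement. Let $K$ be minimal among the agreements in $H$ that have exactly the selected edges at their environment vertices.

Fix a component $i$ and a strategy $\sigma$ that enforces $\mathcal G_i$ in $K$ from some vertex. For a $\sigma$-compliant history $h$, let $K_h$ consist of the edges that occur after $h$ in compliant plays.

All vertices of $K_h$ not owned by Player $i$ keep their edges from $K$. So the other components still enforce their conditions in $K_h$. Player $i$ does so by continuing $\sigma$, since finite prefixes do not affect $\inf(\rho)$. By minimality, $K_h=K$.

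Thus every compliant history can be extended to take any given edge of $K$. Some compliant play therefore has $\inf(\rho)=K$, so $K$ is a loop in $\mathcal G_i$. This holds for every $i$, and Lemma 12 shows that $K$ is good. ∎

**Lemma 14.** Suppose there are two components, and a loop $S$ lies in two agreements $H^0$ and $H^1$. Suppose that, for both $i$, every Player $i$ vertex of $S$ has only one outgoing edge in $H^i$. Then $S$ is good.

*Proof.* A play that traverses $S$ forever complies with every Player $i$ strategy in $H^i$. Hence $S\in\mathcal G_0\cap\mathcal G_1$, and Lemma 12 applies. ∎

**Example 15.** Suppose Example 1 had a valid contract with one state. Let the environment always test at $z_i$ and never at $z_{1-i}$. Lemma 13 gives an agreement $H^i$ that is a good loop. It avoids $z_i$ by $\Phi_1$, and contains $u\to w\to u$ by $\Phi_0$. By Lemma 14 this cycle is good, although it never delivers. This is a contradiction.

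## 6 Matching Lower Bounds

This section proves Theorem 7(2) and Theorem 9. We describe the modes between which the environment forces the team to move (Section 6.1). We then build a game in which a contract must tell these modes apart (Section 6.2), and apply it (Section 6.3).

### 6.1 Mode Trees

A *mode tree* is a finite rooted tree in which each node $a$ carries an accepting set $A_a$. Each child $b$ of $a$ also carries a maximal rejecting subset $B_b$ of $A_a$, with $A_b\subseteq B_b$. Siblings carry different sets $B_b$.

There is a mode tree with $\mu(\mathcal F)$ leaves. To obtain it, unfold Definition 6, omit rejecting sets of value $0$, and keep one maximizing child of every other rejecting set.

For leaves $x$ and $y$, let $\Lambda(x,y)=A_y$ if $x=y$. Otherwise let $\Lambda(x,y)=B_b$, where $b$ is the child of their lowest common ancestor that leads to $y$. In both cases $A_y\subseteq\Lambda(x,y)$. A node counts as lying below itself.

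**Lemma 16.**

1. For any infinite sequence $x_0,x_1,\dots$ of leaves, the colors that lie in infinitely many sets $\Lambda(x_n,x_{n+1})$ form an accepting set.
2. Let $c$ be a node. A union of sets $\Lambda(x,y)$ is rejecting if every $y$ lies below $c$ and some $x$ does not.

*Proof.* (1) This is clear if the sequence is eventually constant. Otherwise let $a$ be the lowest common ancestor of the recurring leaves. The recurring colors lie in $A_a$. At least two subtrees below $a$ are entered infinitely often, so these colors contain two different maximal rejecting subsets of $A_a$. Hence they form an accepting set.

(2) If $x$ lies below $c$, then $\Lambda(x,y)\subseteq A_c$. Otherwise $\Lambda(x,y)=B_b$ for a node $b$ on the path from the root to $c$. These sets $B_b$ form a chain and contain $A_c$. So the union is one of them. ∎

### 6.2 Forcing the Contract to Distinguish Modes

**Proposition 17.** Let $m\ge2$ and $t=8\lceil\log_2m\rceil$. In a mode tree, fix $m$ nodes, called *modes*, none of which lies below another. Assume one of the following.

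- **(a)** The modes are leaves.
- **(b)** There is a rejecting set $Z$ such that every mode has $2^t$ leaves $x$ below it with $Z\subseteq A_x$.

Then there is an $\mathcal F$-game of size $m^{O(1)}$ with two components, and a vertex $h\in W$, such that every contract valid from $h$ has at least $m$ states. The game has $2^t$ goals in case (a) and none in case (b).

*Proof.* A *choice* is a pair $(c,s)$ of a mode $c$ and a string $s\in\{0,1\}^t$. In case (a), put $\ell(c,s)=c$ and $Z=\emptyset$. In case (b), let $s\mapsto\ell(c,s)$ enumerate the given leaves below $c$.

Each $s$ defines a linear order on $\{0,1\}^t$: put $u<_sv$ if $u$ agrees with $s$ at the first position where $u$ and $v$ differ. Such orders are a known source of permutations with short common subsequences [15].

**The game.** The environment owns a *hub* $h$ and one vertex for each choice. For each mode $j$ there is a *room* $j$ with environment vertices $u\in\{0,1\}^t$, called *stations*. The hub has an edge to every station.

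For distinct stations $u,v$ of room $j$, a *corridor* leads from $u$ through a Player 0 vertex and then a Player 1 vertex to $v$. For every $s$ with $v<_su$, this corridor has the following *exits*:

- Player 0 can move to any choice $(c,s)$ with $c\ne j$;
- Player 1 can move to the choice $(j,s)$.

All edges so far have label $Z$. Finally, each choice $(c,s)$ has one edge to the hub for every choice $(c',s')$. This edge *answers* $(c',s')$ and has label $\Lambda(\ell(c,s),\ell(c',s'))$, which contains $Z$. In case (a), the goal $J_s$ consists of the edges leaving the choices with second coordinate $s$.

**The team wins from $h$.** Every infinite walk in a room takes a corridor that descends in $<_s$. So the team can force any choice $(c,s)$ from the hub. In case (b), it always chooses the previous answer. In case (a), it chooses the mode of the previous answer and cycles through all $s$. It wins by Lemma 16(1).

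Good loops have three properties.

- **(G1)** Every good loop visits a choice. This follows from the goals in case (a), and because $Z$ is rejecting in case (b).
- **(G2)** If all its answers have mode $c$, then all choices it visits have mode $c$. This is Lemma 16(2).
- **(G3)** If all its answers equal $(c,s)$, then it visits $(c,s)$. In case (a), use (G2) and $J_s$. In case (b), use (G1) and Lemma 16(2) at the leaf $\ell(c,s)$.

**One agreement per mode.** Suppose a contract valid from $h$ has $N<m$ states. For each mode $c$, apply Lemma 13 to $H_*$. Select the answers with mode $c$, and all edges at the hub and the stations. Call the result $H_c$.

By (G2), Player 0 has no exit in room $c$ within $H_c$, and Player 1 has no exit in any other room. For $c\ne c'$, Lemma 14 and (G1) now give
$$H_c\cap H_{c'}\text{ contains no loop inside room }c.\tag{1}$$

**Routes that every agreement contains.** The *$s$-route* from $(h,q)$ in room $j$ is the product path that enters this room at its $<_s$-least station and visits all stations in increasing order. We claim that, for all $c$ and $s$, there is a state $q(c,s)$ such that $H_c$ contains the $s$-route from $(h,q(c,s))$ in *every* room.

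Suppose not. For each hub vertex $(h,q)$ of $H_c$, pick a room $j(q)$ whose $s$-route is not contained in $H_c$. Apply Lemma 13 to $H_c$ with the following selection:

- at $(h,q)$, enter room $j(q)$ at its $<_s$-least station;
- at a station, take the corridor to its $<_s$-successor, or from the last station to the first;
- at a choice, answer $(c,s)$.

By (G3), the resulting loop $K\subseteq H_c$ visits $(c,s)$. It therefore contains a path from some $(h,q)$ to $(c,s)$ with no further visit to the hub. The only selected corridor with an exit to $(c,s)$ starts at the last station. So this path begins with the whole $s$-route in room $j(q)$, a contradiction.

**Counting.** Since $N<m$, for every $s$ there are modes $c\ne c'$ with $q(c,s)=q(c',s)$. One pair $(c,c')$ works for a set $F$ of at least $2^t/m^2$ strings.

For $s\in F$, the $s$-route from $(h,q(c,s))$ in room $c$ lies in $H_c\cap H_{c'}$. Let $P_s$ be the set of pairs (station, state) on this route. It contains $2^t$ of the $N2^t$ possible pairs.

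By (1), two routes visit their common vertices in the same order. So any two stations occurring in $P_s\cap P_{s'}$ first differ at a position where $s$ and $s'$ agree. Hence $|P_s\cap P_{s'}|\le2^{t-d}$, where $d$ is the Hamming distance of $s$ and $s'$. Counting the routes through each pair and applying Cauchy–Schwarz gives
$$\frac{(|F|\,2^t)^2}{N2^t}\le\sum_{s,s'\in F}|P_s\cap P_{s'}|\le|F|\sum_{d=0}^t\binom td2^{t-d}=|F|\,3^t.$$
Therefore $N\ge|F|(2/3)^t\ge(4/3)^t/m^2$. Since $(4/3)^8>8$, we have $(4/3)^t\ge m^3$. So $N\ge m$, a contradiction. ∎

### 6.3 Consequences

*Proof of Theorem 7(2).* If $\mu(\mathcal F)=1$, take one self-loop with an accepting label. Otherwise apply Proposition 17(a) to a mode tree with $\mu(\mathcal F)$ leaves. ∎

*Proof of Theorem 9.* The upper bounds follow from Corollary 8. For the lower bounds we use Proposition 17(b), noting that $2^t\le(2m)^8$.

For Streett conditions, take the mode tree that deletes the first $k-1$ pairs one at a time, in every order. All its sets contain the rejecting set $Z=\{R_k\}$. Let the modes be the nodes at depth $j=\lfloor k/20\rfloor$. For large $k$, their number $m$ lies between $(k/2)^j$ and $k^j$, and each has $(k-1-j)!\ge(2m)^8$ leaves below it.

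For two parity objectives, take the complete binary mode tree of depth $a-1$ in which each step deletes the two highest remaining priorities of one objective. Let $Z$ consist of priority $1$ of the first objective. The $2^j$ nodes at depth $j=\lfloor(a-1)/9\rfloor$ each have at least $2^{8j}$ leaves below them. ∎

## 7 Large Contracts for Small Games

The games of Section 6 are larger than the memory they force. To prove Theorem 10, we represent modes by truth assignments (Section 7.1) and supply two kinds of rooms (Sections 7.2 and 7.3).

### 7.1 Alarm Games

Let $R$ be a finite graph with an entry vertex. Some of its edges carry a literal over a set of *inner* variables. An inner assignment $s$ *allows* a path from the entry if all literals on the path are true under $s$. Let $x_1,\dots,x_n$ be further *outer* variables.

The *alarm game* has a hub $h$ with edges to the entries of $n$ copies of $R$. The environment owns the hub and all vertices of these copies. Each vertex of a copy also has a return edge to $h$.

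In copy $j$, every edge with a literal $\ell$ becomes a corridor through a Player 0 vertex and a Player 1 vertex. Each of these two vertices has an exit to a fresh environment vertex with two edges to $h$. One edge raises the *inner alarm* $\ell$. The other raises the *outer alarm* of the exiting player, which is $x_j$ for Player 0 and $\neg x_j$ for Player 1.

A set of literals is *consistent* if it contains no complementary pair. We use objectives with three properties.

- **(O1)** A loop through $h$ is good if its set of alarms is closed under negation.
- **(O2)** A loop is bad if its outer alarms form a nonempty consistent set. It is also bad if it has no outer alarm and its inner alarms form a nonempty consistent set.
- **(O3)** A play is good if, after its last visit to $h$, it follows an infinite path allowed by some inner assignment.

**Proposition 18.** Under (O1)–(O3), the team wins from $h$. Moreover, let a contract valid from $h$ have $N<2^n$ states, and let $F$ be a nonempty set of inner assignments. Then there are a set $F'\subseteq F$ with $|F'|\ge4^{-n}|F|$ and a subgraph $D$ of the product, inside one copy of $R$, such that:

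1. $D$ has no bad loop;
2. $D$ contains a lift of every path allowed by an assignment in $F'$.

*Proof.* The team maintains an assignment to all variables, and makes a literal true whenever it is raised as an alarm. In a corridor whose literal is currently false, the player whose outer alarm is currently false exits. In all other cases the players pass.

Every alarm is then false at the moment it is raised, so the alarms of each variable alternate in sign. A play with infinitely many hub visits is good by (O1). Every other play is good by (O3).

For an outer assignment $c$, apply Lemma 13 to $H_*$. After an exit, select the outer alarm if it is true under $c$, and the inner alarm otherwise. Elsewhere select all edges. By (O2), the resulting agreement $H_c$ has no outer alarm. So within copy $j$ of $H_c$, Player 0 has no exit if $c(x_j)=1$, and Player 1 has no exit if $c(x_j)=0$.

For $s\in F$, apply Lemma 13 to $H_c$. Select all its environment edges except those entering a corridor whose literal is false under $s$. The return edges keep the selection nonempty. All alarms of the resulting agreement are inner and true under $s$. By (O2) it has no alarms, and hence no exits.

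Because of the return edges, this agreement contains a hub vertex $(h,q(c,s))$. Its team vertices only pass, and its environment vertices keep all selected edges. So it contains the lifts from this hub vertex of all paths allowed by $s$, in every copy.

Since $N<2^n$, for every $s$ there are $c\ne c'$ with $q(c,s)=q(c',s)$. One pair works for a set $F'$ of the required size. Choose $j$ with $c(x_j)\ne c'(x_j)$, and let $D$ be the part of $H_c\cap H_{c'}$ inside copy $j$. Then (2) holds by construction, and (1) holds by Lemma 14. ∎

### 7.2 Streett Objectives

*Proof of Theorem 10(1).* Use inner variables $y_1,\dots,y_t$ with $t=4n$. Let $R$ be a ring $r_1,\dots,r_{2t}$ with entry $r_1$. For $l\in[1;t]$, both $r_l$ and $r_{t+l}$ have two edges to the next vertex, carrying $y_l$ and $\neg y_l$. Edges in the first half *request* their literal, and edges in the second half *grant* it.

The objective consists of the pairs
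$$\Box\Diamond\,\mathrm{alarm}(\ell)\Rightarrow\Box\Diamond\,\mathrm{alarm}(\neg\ell)$$
for all $10n$ literals, and
$$\Box\Diamond\,\mathrm{request}(\ell)\Rightarrow\Box\Diamond(\mathrm{grant}(\ell)\vee h)$$
for the $8n$ inner literals. Properties (O1)–(O3) hold, and the game has size $O(n^2)$.

Suppose $N<2^n$. Proposition 18, applied to all $16^n$ inner assignments, gives $F'$ and $D$ with $|F'|\ge4^n>N^2$.

For $s\in F'$, a lift in $D$ of the infinite path allowed by $s$ ends in a cycle. On this cycle, pick one traversal of the first half of the ring, and record the memory states at its two ends. Two different assignments $s,s'\in F'$ have the same record.

In the cycle of $s'$, replace the chosen traversal by that of $s$. The result is a loop of $D$ that requests all literals of $s$, grants only literals of $s'$, and avoids $h$. This loop is bad, a contradiction. ∎

### 7.3 Two Parity Objectives

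A graph with priorities on its edges is *even* if the largest priority on every cycle is even. We use the following result, in the case of $2n$ priorities.

**Theorem 19** (Czerwiński et al. [14, Theorems 2.3 and 5.1])**.** Suppose a nondeterministic safety automaton over $[1;2n]$ accepts the priority sequences of all infinite paths in even graphs with at most $n$ vertices. Suppose it rejects every word whose largest recurring letter is odd. Then it has $n^{\Omega(\log n)}$ states.

*Proof of Theorem 10(2).* Describe a graph on $[1;n]$ by variables $y_{u,p,v}$, each stating that there is an edge from $u$ to $v$ with priority $p\in[1;2n]$. Evenness is decidable in polynomial time. So there is a CNF formula $\chi$ of polynomial size, with auxiliary variables, such that a description extends to a satisfying assignment exactly if its graph is even.

**The room.** The entry of $R$ has edges to $2n$ *wings*, each with its own copy of all these variables. A wing starts with a chain that has one vertex per clause of $\chi$. This vertex has one edge to the next vertex for each literal of its clause.

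The end of the chain has edges to $n$ stations. For all $u,p,v$, an edge with literal $y_{u,p,v}$ leads from station $u$ to station $v$. Thus an assignment that allows an infinite path through a wing satisfies $\chi$ there, and the path ends in an even graph.

**The objectives.** Each edge has a pair of priorities, one per objective. The corridor for $(u,p,v)$ between stations starts with an edge of priorities $(p,0)$. Edges leaving the hub have priorities $(2n,0)$.

Number all variables $1,2,\dots$, with the inner ones first. The positive alarm of variable $r$ has priorities $(2n+2r,\,2n+2r-1)$. Its negative alarm has priorities $(2n+2r-1,\,2n+2r)$. All other edges have priorities $(0,0)$.

A loop with alarms is good exactly if its highest alarm variable occurs with both signs. A loop through $h$ without alarms is good. Hence (O1)–(O3) hold, and the game has size $n^{O(1)}$.

**Covering half of the graphs.** Let a valid contract have $N$ states. We may assume $N<2^n$. Let $\mathcal E$ be any nonempty set of even graphs on $[1;n]$, and fix a satisfying assignment of $\chi$ for each. Let $F$ consist of the assignments that give every wing one of these graphs.

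Proposition 18 yields $F'$ and $D$ with
$$|F'|\ge4^{-n}|\mathcal E|^{2n}=(|\mathcal E|/2)^{2n}.$$
So in some wing, at least half of the graphs of $\mathcal E$ occur in members of $F'$.

Restrict $D$ to the stations of this wing and the corridors between them, and contract the corridors. The result has at most $nN$ vertices. It is even, since $D$ has no bad loop. It contains the priority sequence of every path of every graph in that half of $\mathcal E$.

**Covering all graphs.** There are at most $2^{2n^3}$ graphs. Start with all even ones, and repeat the previous step on those not yet covered. After at most $2n^3+1$ steps, all are covered.

Take the disjoint union of the graphs obtained, and add an initial state that can simulate every vertex, together with a rejecting sink. This is a nondeterministic safety automaton as in Theorem 19. Hence
$$(2n^3+1)\,nN+2\ge n^{\Omega(\log n)},$$
which proves the bound. ∎

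**Remark 20.** Three questions remain open here. We do not determine the exact worst-case memory for games without goals. For two parity objectives, the memory as a function of game size lies between our quasi-polynomial lower bound and the exponential upper bound of Corollary 8. Finally, the construction of Section 4 uses the joint objective, so we do not know how much of it can be negotiated privately in the manner of [1]. The lower bounds hold however the contract is computed.
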